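# A STAIRCASE OF REGRET EXPONENTS IN ONLINE DISTRIBUTIONALLY ROBUST AVERAGE-REWARD REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the local minimax regret of robust average-reward learning from one trajectory. The unknown kernel lies in a small fixed neighborhood of a reference kernel $P_0$ and may contain arbitrarily rare transitions. Announced policies are scored by their worst-case gain over an $f$-divergence ball of radius $\delta$. For every divergence that can delete transitions but cannot create them, sublinear regret is possible exactly below the Bellman radius of $P_0$. Below that radius, the Cressie–Read divergence with conjugate order $\kappa$ has regret $\widetilde\Theta(T^{1-1/m})$, where $m=\max\{2,\kappa\}+\iota+\kappa d$. The integers $\iota$ and $d$ record where the adversary can hold the process, and they jump at explicit radii. For $\chi^2$, the sublinear exponents are exactly $1/2,2/3,3/4,4/5,\dots$. For KL, the rate is $\Theta(T/\log T)$. We also classify total variation, Hellinger and reverse KL. The upper bounds need no further assumption on $P_0$. The lower bounds hold whenever $P_0$ has no self-loops and each action is listed twice.

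## 1 Introduction

A robust MDP scores a policy by its performance under the worst kernel near a nominal one (Iyengar, 2005; Nilim & El Ghaoui, 2005). Under average reward, the adversary can change which states are recurrent. A learner who observes only the nominal process may therefore be scored on states that it almost never sees.

Anonymous (2026) described these changes by three radii $\delta_f^*\le\delta_f^\dagger\le\delta_f^{\rm bell}$. At the last one, the robust Bellman equation ceases to be solvable for some reward. That paper proves $\widetilde\Theta(\sqrt T)$ regret throughout $\delta<\delta_f^{\rm bell}$ for all divergences that cannot create transitions. In its results, the first two radii leave the exponent unchanged, and regret is left undefined beyond the third. It was therefore unknown whether the structural transitions of a robust MDP are also statistical transitions.

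The $\sqrt T$ rate assumes a fixed lower bound on the positive transition probabilities in the recurrent class. No finite sample can confirm such a bound, and nominal regret theory does not need one (Jaksch et al., 2010). We remove it and ask a question about each MDP separately. Suppose the learner knows every row of the kernel to a small fixed accuracy. What regret is then possible? We obtain the following answers.

- **The Bellman radius is the exact limit of learnability.** For divergences that delete but do not create, regret is sublinear below this radius and linear at and above it.
- **Below that radius, the exponent climbs a staircase.** We give a formula for it for every Cressie–Read order $k>1$, with bounds that differ by one logarithm. For $\chi^2$, every exponent $1-1/m$ with integer $m\ge2$ occurs.
- **The classification covers the five standard divergences.** KL has rate $T/\log T$ below the Bellman radius. Total variation, Hellinger and reverse KL have rate $\sqrt T$, $T^{2/3}$ or $T$, according to a graph criterion.

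The upper bounds use two tools. An occupation inequality measures how far the adversary can amplify a rarely visited state. A patching construction turns a policy that is safe for a limited time into a stationary policy that is safe forever.

## 2 Related Work

The closest work is Anonymous (2026). We use its observation model, deletion cost and radii. We also adapt three of its arguments: a peeling construction, a revealing-action lower bound, and a rescaling argument that originates with Akian et al. (2015). Latham & Moharrami (2026) prove square-root regret for small KL balls under a lower bound on transition probabilities. They also show that the KL backup is not uniformly Lipschitz near the boundary of the simplex. Our KL result gives the resulting cost in regret.

With a simulator, Yang et al. (2026) obtain minimax rates for total variation, and Lu et al. (2026) treat weakly communicating models. A simulator can sample the rarely visited states that produce our staircase. In finite-horizon online learning, Lu et al. (2024) and He et al. (2025) identify the mismatch between nominal and adversarial visitation as the main obstacle. We compute its effect on average reward from the transition structure. Wang & Atia (2026) develop Bellman theory for state-dependent robust gains.

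The rate $n^{-1/\max\{2,\kappa\}}$ for estimating one Cressie–Read robust expectation is due to Duchi & Namkoong (2021); Li (2026) treats general generators. This rate accounts for the first term of $m$. The other two terms come from the dynamics. Our classification is modeled on that of finite partial monitoring, where only the exponents $0,1/2,2/3,1$ occur (Bartók et al., 2011). The algorithms borrow optimism and doubling from Jaksch et al. (2010) and forced exploration of unfamiliar states from Kearns & Singh (2002). The path estimates are in the spirit of Freidlin & Wentzell (1984).

## 3 Preliminaries

The state set $\mathcal S$ and the action set have sizes $S$ and $A$. The reward $r(s,a)\in[0,1]$ is known and the kernel $P$ is unknown. A generator $f$ is convex and lower semicontinuous on $[0,\infty)$, finite on $(0,\infty)$, and zero at $1$. After subtracting a supporting line, we may assume $f\ge0$. Set

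$$D_f(p\|q)=\sum_{q_j>0}q_jf(p_j/q_j)+f'(\infty)\sum_{q_j=0}p_j,$$

$$\mathcal U^q=\{p\in\Delta(\mathcal S):D_f(p\|q)\le\delta\},\qquad \sigma(q,u)=\min_{p\in\mathcal U^q}p^\top u,$$

where $0<\delta<\infty$. A kernel $Q$ is *feasible* for $P$ if $Q_{s,a}\in\mathcal U^{P_{s,a}}$ for all pairs. For a stationary randomized policy $\pi$, let $g_P^\pi(s)$ be the infimum over feasible kernels of its average reward from $s$. Let $g_P^*=\sup_\pi g_P^\pi$.

At each round the learner announces a stationary policy $\pi_t$, draws an action from it, and observes a transition of $P$. Its regret is

$$\mathrm{Reg}(T)=\sum_{t<T}\big[g_P^*(S_t)-g_P^{\pi_t}(S_t)\big].$$

This is the policy regret of Anonymous (2026) when $g_P^*$ is constant, and it is defined at every radius.

Fix a reference kernel $P_0$ and let $\mathcal N=\{P:\max_{s,a}\|P_{s,a}-P_{0,s,a}\|_1\le\rho\}$. The *local minimax regret* is

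$$\mathfrak R(T)=\inf_{\text{learner}}\ \sup_{r,\ S_0,\ P\in\mathcal N}\mathbb E\,\mathrm{Reg}(T).$$

All results hold for every fixed $0<\rho\le\rho_0(P_0,f,\delta)$ and all large $T$. Constants $c,C>0$ depend only on $(P_0,f,\delta,\rho)$ and may change between occurrences. We take $\rho_0$ smaller than every positive entry of $P_0$, so each edge of $P_0$ has probability at least $c$ throughout $\mathcal N$.

**Deletion and inflation.** Deleting nominal mass $x$ costs $\theta_f(x)=xf(0)+(1-x)f(1/(1-x))$, with $\theta_f(1)=f(0)+f'(\infty)$. Put $q_\star=\sup\{x:\theta_f(x)\le\delta\}$. The ball $\mathcal U^q$ contains a row supported on $B$ exactly when $q(B^c)\le q_\star$ (Anonymous, 2026, Lemmas 2 and 5). Call $f$ *deletion-only* if $f(0)<\infty$ and $f'(\infty)=\infty$. Then $0<q_\star<1$.

Let $\phi(x)$ be the largest $y$ with $D_f((y,1-y)\|(x,1-x))\le\delta$. By Jensen's inequality, $p(B)\le\phi(q(B))$ for $p\in\mathcal U^q$. For nonempty proper $B$, equality is attained by keeping the conditional laws on $B$ and $B^c$. Joint convexity of $D_f$ makes $\phi$ concave and $\sigma(\cdot,u)$ convex. Also, $\phi$ is nondecreasing, $\phi(x)\ge x$, and $\phi(x)=1$ exactly when $x\ge1-q_\star$. For deletion-only $f$, we have $\phi(x)\to0$ as $x\to0$. For KL, $\phi(x)\sim\delta/\log(1/x)$.

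**Cressie–Read divergences.** For $k>1$, let $f_k(t)=(t^k-kt+k-1)/(k(k-1))$. The case $k=2$ is half of $\chi^2$. Put

$$\kappa=\frac k{k-1},\qquad \beta=\frac1{\max\{2,\kappa\}},\qquad \Gamma=1+k(k-1)\delta=(1-q_\star)^{1-k}.$$

The ball consists of the rows $p\ll q$ with $\Phi(p,q):=\sum_jp_j^kq_j^{1-k}\le\Gamma$. Hence

$$\phi(x)\le\Gamma^{1/k}x^{1/\kappa}.\tag{1}$$

**Verification.** If $r(s,\pi(s))+\sigma(P_{s,\pi(s)},h)\ge g+h(s)$ for all $s$, telescoping gives $g_P^\pi\ge g$. A solution $(g,h)$ of $g+h(s)=\max_a\{r(s,a)+\sigma(P_{s,a},h)\}$ is an *eigenpair*. It satisfies $g_P^*\equiv g$, since the rows minimizing $h$ hold every policy to $g$. We write $\mathrm{sp}(u)=\max u-\min u$, and $\mathbf e_s$ for the point mass at $s$.

## 4 Trap radii

Let $f$ be deletion-only. For a nonempty set $B$ and $s\in B$, call $P_0(B^c\mid s,a)$ the *exit mass* of action $a$. The set $B$ is:

- *closable* if each of its states has an action with exit mass $0$;
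- a *trap* if each of its states has an action with exit mass at most $q_\star$;
- *$\delta$-closed* if every action at each of its states has exit mass at most $q_\star$.

Traps are the $\delta$-closable sets of Anonymous (2026). The radius $\delta_f^\dagger(P_0)$ is the least radius at which some $\delta$-closed set is disjoint from some trap. The radius $\delta_f^{\rm bell}(P_0)$ is the least at which some $\delta$-closed set is disjoint from some closable set.

Assume $\delta<\delta_f^{\rm bell}(P_0)$. A *component* is a strongly connected component of the graph of $P_0$, with all actions allowed. A sink component is both $\delta$-closed and closable, so there is exactly one. Call it $K_0$, and call the other components *transient*. A set $B$ becomes a trap at radius

$$\delta(B)=\max_{s\in B}\min_a\theta_f\big(P_0(B^c\mid s,a)\big).$$

With $\min\varnothing=\infty$, define

$$\delta^{\rm in}=\min\{\delta(B):B\subseteq K_0\text{ is disjoint from a closable subset of }K_0\},\qquad \delta^K=\min_{B\subseteq K}\delta(B).$$

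The two indices that govern regret are

$$\iota=\mathbf 1\{\delta\ge\delta^{\rm in}\},\qquad d=\#\{\text{transient components }K:\delta\ge\delta^K\}.$$

Write $K_1,\dots,K_d$ for the components counted by $d$. For $f=f_k$, set

$$m=\max\{2,\kappa\}+\iota+\kappa d.\tag{2}$$

Since $K_0$ is $\delta$-closed, $d=0$ whenever $\delta<\delta_f^\dagger(P_0)$.

**Lemma 1.** *Every trap meets $K_0\cup K_1\cup\dots\cup K_d$. If $\iota=0$, each deterministic policy $\pi$ has a unique recurrent class $R_\pi$ under $P_0$, and every trap meets $R_\pi\cup K_1\cup\dots\cup K_d$.*

The proof is in Appendix A. The following example shows that the new radii can be placed freely.

**Example 1.** Take disjoint pairs of states $J,I_0,\dots,I_D$, and fix $o\in J$ and $o'\in I_0$. In $J$, action 1 moves to the other state of the pair and action 2 moves to $o'$. In $I_j$, the two actions move to $o$ with probabilities $x_j\in(0,1/2)$ and $1/2$. Otherwise they move to the other state of the pair. List each action twice.

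Here $K_0=J\cup I_0$. Every closable set contains $o$. So does every $\delta$-closed set when $q_\star<1/2$, whereas $I_0$ is $\delta$-closed when $q_\star\ge1/2$. A trap avoiding $o$ contains some $I_j$ with $x_j\le q_\star$, and each such $I_j$ is a trap. Thus

$$\delta^{\rm in}=\theta_f(x_0),\qquad \delta^{I_j}=\theta_f(x_j)\quad(j\ge1),\qquad \delta_f^{\rm bell}=\theta_f(1/2).$$

## 5 Online learning with certified announcements

Let $N(s,a)$ count the observed transitions from $(s,a)$, and let $\widehat P$ be the empirical kernel. Put $L=\log(4S^2AT^2)$ and $\bar N=N+L$. The confidence set is

$$\mathcal C=\Big\{P'\in\mathcal N:\ \Big|\sqrt{P'(s'\mid s,a)}-\sqrt{\widehat P(s'\mid s,a)}\Big|\le\sqrt{L/N(s,a)}\ \text{ for all }s,a,s'\Big\}.$$

Unvisited pairs impose no constraint, and an empty $\mathcal C$ is replaced by $\mathcal N$. The *certified gain* of $\pi$ is $\inf_{P'\in\mathcal C}\min_sg_{P'}^\pi(s)$. Both algorithms have a parameter $n_0$.

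**Algorithm 1 (explore, then certify).** Play the uniform policy for $n_0$ rounds. Then commit to a deterministic policy of largest certified gain.

**Algorithm 2 (act optimistically, announce pessimistically).** Divide time into blocks of length $2S$. Start a new episode at a block boundary whenever some $\bar N(s,a)$ has doubled since the current episode began.

1. At the start of an episode, form $\mathcal C$ and choose $P^+\in\mathcal C$ with the largest robust optimal gain. Let $\pi$ be greedy for the eigenpair of $P^+$ given by Lemma 3.
2. On the first $n_0$ visits to each state, announce the uniform policy. Call these rounds *forced*.
3. In any other round, announce a deterministic policy of largest certified gain among those that play $\pi(S_t)$ at $S_t$.

In unforced rounds, Algorithm 2 takes the optimistic action. It need not announce the optimistic policy, whose long-run gain can be ruined by a trap that has never been observed.

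**Theorem 1.** *Let $f$ be deletion-only and $\delta<\delta_f^{\rm bell}(P_0)$. The following bounds hold uniformly over $P\in\mathcal N$, rewards and initial states.*

*(i) Algorithm 1 with $n_0=\lceil\sqrt T\rceil$ has expected regret at most $CT\phi(T^{-c})=o(T)$.*

*(ii) Let $f=f_k$ and $n_0=\lceil LT^{1-1/m}\rceil$. Use Algorithm 1 if $\iota=1$ and Algorithm 2 if $\iota=0$. The expected regret is at most $CT^{1-1/m}\log T$.*

Appendix B proves the theorem.

## 6 Minimax rates

A lower bound requires a decision that has to be learned: with one action, regret is zero. Call $P_0$ *nondegenerate* if $P_0(s\mid s,a)=0$ for all pairs and each action has a *twin*, meaning another action with the same row. Listing each action twice changes none of the radii.

**Theorem 2.** *Let $f$ be deletion-only and $P_0$ nondegenerate.*

*(i) If $\delta\ge\delta_f^{\rm bell}(P_0)$, then $\mathfrak R(T)=\Theta(T)$.*

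*(ii) If $\delta<\delta_f^{\rm bell}(P_0)$, then $cT\phi(1/T)\le\mathfrak R(T)\le CT\phi(T^{-c})=o(T)$. In particular, $\mathfrak R(T)=\Theta(T/\log T)$ for KL.*

*(iii) If $f=f_k$ and $\delta<\delta_f^{\rm bell}(P_0)$, then, with $m$ as in (2),*

$$cT^{1-1/m}\le\mathfrak R(T)\le CT^{1-1/m}\log T.$$

Appendix C proves the lower bounds. For $\chi^2$, formula (2) reads $m=2+\iota+2d$, and Example 1 realizes every pair $(\iota,d)$.

**Corollary 1.** *For $\chi^2$ and nondegenerate $P_0$, the possible exponents are exactly $1/2,2/3,3/4,4/5,\dots$ and $1$. Only $1/2$ and $2/3$ occur below $\delta_f^\dagger(P_0)$. For suitable $P_0$, the exponent has any prescribed finite number of jumps as $\delta$ increases toward $\delta_f^{\rm bell}(P_0)$.*

The three terms of $m$ can be read as follows. Resolving a gain difference $\epsilon$ at one state takes $\epsilon^{-\max\{2,\kappa\}}$ samples. The adversary can inflate a transition of probability $\epsilon^\kappa$ to order $\epsilon$. If that transition enters a trap, the policy must either pay order $\epsilon$ to keep escaping or be scored on its behavior inside. Each transient trap in a chain therefore reduces the sampling rate by $\epsilon^\kappa$ while the final decision remains relevant. A trap in $K_0$ can be visited deliberately, but only an $\epsilon$ fraction of such visits is affordable. Altogether $T\asymp\epsilon^{-m}$, and the regret is $\epsilon T$.

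Divergences that create transitions have a shorter classification, proved in Appendix D.

**Theorem 3.** *Let $f(t)$ be $|t-1|/2$, $(\sqrt t-1)^2$ or $t-1-\log t$. Let $\delta<\theta_f(1)$ and let $P_0$ be nondegenerate. Then*

$$\mathfrak R(T)=\begin{cases}\widetilde\Theta(\sqrt T)&\text{if }\mathcal S\text{ is the only closable set},\\ \widetilde\Theta(T^{2/3})&\text{if }P_0\text{ is communicating and has a proper closable set},\\ \Theta(T)&\text{if }P_0\text{ is not communicating}.\end{cases}$$

## 7 Conclusion and limitations

Once rare transitions are allowed, structural changes in a robust MDP change the regret. For deletion-only divergences, learning stops being possible at the Bellman radius. Below it, each trap radius raises the Cressie–Read exponent.

The bounds concern the dependence on $T$. Their constants can be very large in $S$, and we do not claim polynomial running time. The learner is given $P_0$, which tells it how to escape from states that it may never visit. With self-loops or without twins, the upper bounds remain valid but need not be tight. We do not treat generators that forbid both deletion and creation.

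## AI use statement

An AI system developed the results and wrote this paper. The proofs have not been independently refereed.

## References

Akian, M., Gaubert, S., and Hochart, A. Ergodicity conditions for zero-sum games. *Discrete and Continuous Dynamical Systems*, 35(9), 2015.

Anonymous. Limits of online distributionally robust average-reward reinforcement learning. Submission to ICLR 2027, 2026.

Bartók, G., Pál, D., and Szepesvári, C. Minimax regret of finite partial-monitoring games in stochastic environments. *COLT*, 2011.

Duchi, J. and Namkoong, H. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 49(3), 2021.

Freidlin, M. and Wentzell, A. *Random Perturbations of Dynamical Systems*. Springer, 1984.

He, Y., Liu, Z., Wang, W., and Xu, P. Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction. *ICML*, 2025.

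Iyengar, G. Robust dynamic programming. *Mathematics of Operations Research*, 30(2), 2005.

Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11, 2010.

Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

Latham, B. and Moharrami, M. Sublinear regret for online distributionally robust average-reward MDPs. arXiv:2612.48973, 2026.

Li, Y. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855, 2026.

Lu, C., Chen, Z., and Si, N. Distributionally robust average-reward reinforcement learning: Finite-sample guarantees under weak communication. arXiv:2609.32727, 2026.

Lu, M., Zhong, H., Zhang, T., and Blanchet, J. Distributionally robust reinforcement learning with interactive data collection: Fundamental hardness and near-optimal algorithms. *NeurIPS*, 2024.

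Nilim, A. and El Ghaoui, L. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5), 2005.

Wang, Y. and Atia, G. Vector Bellman theory for multichain robust average-reward Markov decision processes. arXiv:2609.28792, 2026.

Yang, Y., Chen, Y., and Chi, Y. Robust average-reward Markov decision processes: Minimax-optimal learning via plug-in reductions. arXiv:2608.06545, 2026.

## A Stability near the reference kernel

Throughout Appendices A–C, $f$ is deletion-only.

*Proof of Lemma 1.* Given a trap, fix a witnessing action at each of its states. Consider the graph that these actions induce on the trap. A sink component of this graph has the same exit masses, so it is again a trap. It lies in one component of $P_0$, which must be one of $K_0,\dots,K_d$.

A recurrent class of $\pi$ is closable, so it meets the $\delta$-closed set $K_0$ and therefore lies in $K_0$. If $\iota=0$, every trap inside $K_0$ meets this class. In particular, there is no second recurrent class. ∎

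**Lemma 2 (rows).** *Let $\Delta=\max_j|\sqrt{q_j}-\sqrt{q'_j}|$. Then $|\sigma(q,u)-\sigma(q',u)|\le C\phi(\sqrt\Delta)\,\mathrm{sp}(u)$. For $f_k$, the bound $C\Delta^{2\beta}\,\mathrm{sp}(u)$ also holds.*

*Proof.* Assume $q\ne q'$. Put $w_j=\min\{1,q'_j/q_j\}$, with $w_j=1$ if $q_j=0$, and set

$$E=\sum_j(1-w_j)\phi(q_j).$$

We have $1-w_j\le\min\{1,2\Delta/\sqrt{q_j}\}$. Splitting the sum at $q_j=\Delta$ gives $E\le C\phi(\sqrt\Delta)$. For $f_k$, the bound $1-w_j\le(2\Delta/\sqrt{q_j})^{2\beta}$ and (1) give $E\le C\Delta^{2\beta}$.

Take $p\in\mathcal U^q$, and set $\tilde p_j=w_jp_j$ and $\tilde q_j=w_jq_j$. Both vectors have mass at least $1-E$. On nonnegative vectors, $D_f$ is homogeneous and subadditive. Since $f\ge0$, we have $D_f(\tilde p\|\tilde q)\le\delta$.

Let $\lambda=C_0E$ for a large constant $C_0$. The claim is trivial if $\lambda\ge1$. Otherwise, $b=q'-(1-\lambda)\tilde q$ is nonnegative and has mass between $\lambda$ and $2\lambda$. Choose $t$ so that $p'=(1-\lambda)\tilde p+tb$ has mass one. Then $|t-1|\le1/C_0$, so $f(t)\le\delta/4$ for large $C_0$. Thus

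$$D_f(p'\|q')\le(1-\lambda)\delta+2\lambda f(t)\le\delta-\lambda\delta/2.\tag{3}$$

The rows $p$ and $p'$ share mass at least $1-\lambda-E$. Hence $\sigma(q',u)\le p^\top u+CE\,\mathrm{sp}(u)$. Minimize over $p$, then exchange $q$ and $q'$. ∎

**Lemma 3 (bias span).** *If $\delta<\delta_f^{\rm bell}(P_0)$, there is $H$ such that every $P\in\mathcal N$ and every reward admit an eigenpair with $0\le g\le1$ and $0\le h\le H$.*

*Proof.* Every robust discounted optimal value $v$ satisfies $|v(s)-\max_a\sigma(P_{s,a},v)|\le1$. Suppose no neighborhood of $P_0$ gives a bound on $\mathrm{sp}(v)$ that is uniform in kernels, rewards and discounts. Take kernels tending to $P_0$ along which the span diverges. By Lemma 2, a subsequence of $(v-\min v)/\mathrm{sp}(v)$ converges to some $y$ with

$$y(s)=\max_a\sigma(P_{0,s,a},y),\qquad \min y=0,\qquad\max y=1.$$

On $\{y=0\}$, every action has a feasible row supported on that set, so the set is $\delta$-closed. On $\{y=1\}$, some action has all its feasible rows supported on that set, so the set is closable. This contradicts $\delta<\delta_f^{\rm bell}(P_0)$. With the span bounded, a vanishing-discount limit gives the eigenpair. ∎

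Lemmas 2 and 3 and verification show that $g_P^*$ is continuous on $\mathcal N$. Thus the optimistic kernel in Algorithm 2 exists.

**Lemma 4 (escape).** *There is a constant $G$ with the following property. If $X\subseteq\mathcal S$ contains no $\delta$-closed set, there are actions $a_s$ and a function $\tau:\mathcal S\to[0,G]$, zero outside $X$, such that*

$$p^\top\tau\le\tau(s)-1\qquad\text{for }s\in X,\ P\in\mathcal N,\ p\in\mathcal U^{P_{s,a_s}}.$$

*If $X$ contains no trap, $\tau$ can be chosen so that this holds for every action. The mean exit time from $X$ is then at most $G$ under every policy and every feasible kernel.*

*Proof.* List $X$ as $s_1,s_2,\dots$ so that at $s_i$ some action has exit mass greater than $q_\star$ from $\{s_i,s_{i+1},\dots\}$. In the second case, require this of every action. The hypothesis allows this choice at each stage.

There are finitely many such strict inequalities, so they hold with a common margin on $\mathcal N$ when $\rho_0$ is small. By the properties of $\phi$, each corresponding feasible row leaves $\{s_i,s_{i+1},\dots\}$ with probability at least $2\gamma$, for a constant $\gamma>0$. Set $G=\gamma^{-S}$ and $\tau(s_i)=G(1-\gamma^i)$. Then $p^\top\tau\le G-2G\gamma^i\le\tau(s_i)-1$. ∎

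**Lemma 5 (paths).** *Let a Markov chain $Q$ on $\mathcal S$ hit a set $Z$ in mean time at most $G'$ from every state. Let $W(x,s)$ be the largest probability of a path from $x$ to $s$, with $W(x,x)=1$. Start at $x$ and stop at the first positive time in $Z$. The expected number of visits to $s$, endpoints included, is at most $C(S,G')\,W(x,s)$.*

*Proof.* Call this expectation $e(s)$. Then $e(x)\le G'+2$. For any set $X$ not containing $x$, conditioning on the first entrance gives

$$\sum_{s\in X}e(s)\le(G'+1)\sum_{x'\notin X,\ s\in X}e(x')Q(x',s).$$

List the states in nonincreasing order of $W(x,\cdot)$, beginning with $x$. Apply the inequality to each tail of the list and use $W(x,x')Q(x',s)\le W(x,s)$. Induction along the list proves the claim. ∎

## B Certification and online regret

Assume $\delta<\delta_f^{\rm bell}(P_0)$.

### B.1 Counts

The successive outcomes of each state–action pair are i.i.d., and so are the uniform actions at each state. An empirical frequency $\hat x$ from $n$ trials satisfies $|\sqrt{\hat x}-\sqrt x|\le\sqrt{L/n}$ with probability at least $1-2e^{-L}$. This follows from Chernoff's bound and $\mathrm{kl}(y\|x)\ge(\sqrt y-\sqrt x)^2$. Let $\mathcal E$ be the event that all these inequalities hold for $n\le T$. Then $\mathbb P(\mathcal E^c)\le1/T$, so $\mathcal E^c$ contributes at most one to the expected regret.

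On $\mathcal E$, we have $P\in\mathcal C$. For $P'\in\mathcal C$, Lemma 2 applies with $\Delta\le3\sqrt{L/\bar N(s,a)}$. Write the resulting bound as

$$|\sigma(P'_{s,a},u)-\sigma(P_{s,a},u)|\le\eta(s,a)\,\mathrm{sp}(u).\tag{4}$$

For $f_k$, we may take $\eta(s,a)=C(L/\bar N(s,a))^\beta$.

Let $n(s)=\min\{n_0,L+\sum_aN(s,a)\}$. The frequency bounds imply $nx\le2(n\hat x+L)$. Also, arrivals at a state exceed departures by at most one. Therefore, on $\mathcal E$ and under either algorithm,

$$\bar N(s,a)\ge c\,n(s),\qquad n(s')\ge c\,n(s)P(s'\mid s,a)\qquad\text{for all }s,a,s'.\tag{5}$$

In particular, $n$ varies by at most a constant factor within a component. After the exploration phase of Algorithm 1, some state has $n(s)\ge n_0/S$. Every state has a path to $K_0$, so

$$n(s)\ge cn_0\qquad\text{for }s\in K_0.\tag{6}$$

### B.2 Patching a policy

Work on $\mathcal E$. Let $(g,h)$ be an eigenpair from Lemma 3 for some kernel in $\mathcal C$, and let $\pi$ be greedy for it. Write $\eta(s)=\eta(s,\pi(s))$ and $U=H+G+1$. Define

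$$(\mathcal Mu)(s)=\max\{p^\top u:p\in\mathcal U^{P_{s,\pi(s)}}\}.$$

**Lemma 6 (patching).** *Let $\lambda\ge0$ and $u\ge0$, with $u\le1$ on some closable set $R$. Suppose*

$$2U\eta(s)+(\mathcal Mu)(s)\le u(s)+\lambda\qquad\text{whenever }u(s)\le U.$$

*Then some deterministic policy agrees with $\pi$ on $\{u\le1\}$ and has certified gain at least $g-\lambda$.*

*Proof.* The complement of $R$ contains no $\delta$-closed set. Take $\tau$ and $a_s$ from Lemma 4, and put

$$\tilde h=\max\{h-u,\ -1-\tau\}.$$

Its span is at most $U$. Play $\pi(s)$ where the first term attains the maximum, and play $a_s$ elsewhere. The first region contains $\{u\le1\}$ and is contained in $\{u\le U\}$.

Fix $P'\in\mathcal C$. In the first region, with $a=\pi(s)$, two applications of (4) give

$$\begin{aligned}r(s,a)+\sigma(P'_{s,a},\tilde h)&\ge r(s,a)+\sigma(P_{s,a},h)-(\mathcal Mu)(s)-U\eta(s)\\&\ge g+h(s)-(\mathcal Mu)(s)-2U\eta(s)\\&\ge g-\lambda+\tilde h(s).\end{aligned}$$

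In the second region, Lemma 4 gives $\sigma(P'_{s,a_s},\tilde h)\ge-\tau(s)=1+\tilde h(s)\ge g+\tilde h(s)$. Verification completes the proof. ∎

### B.3 Amplification by traps

Let $f=f_k$. Consider a set $Z_0$ that contains a closable set, together with $j$ components disjoint from $Z_0$. Assume that the union $Z$ of all these sets meets every trap.

Give a move $x\to x'$ weight $1$ if both states lie in the same one of the $j$ components. Otherwise give it weight $P(x'\mid x,\pi(x))$. Let $v(s)$ be the largest product of weights along a path from $Z_0$ to $s$. Thus $v=1$ on $Z_0$, and $v$ is constant on each of the $j$ components.

**Lemma 7 (occupation).** *Let $0<\lambda\le1/2$, let $v(y)\ge\lambda$, and let $Q$ be feasible for $P$. Put $\mu(s)=\lambda\sum_{t\ge0}(1-\lambda)^tQ_\pi^t(y,s)$. Then*

$$\mu(s)\le C\lambda^{-j}v(s)^{1/\kappa}.$$

*Proof.* Put $V=v^{1/\kappa}$, and let $W$ be the path weights of $Q_\pi$. Applying (1) along a simple path gives

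$$V(x)W(x,s)\le CV(s).$$

In particular, $\lambda W(y,s)\le CV(s)$. By Lemma 4, the chain hits $Z$ in mean time at most $G$, so Lemma 5 applies.

Kill the chain with probability $\lambda$ after each visit. Its expected visit counts are then $\mu/\lambda$. Cut its trajectory at the visits to $Z$.

Label the $j$ components $Z_1,\dots,Z_j$ in nonincreasing order of $V$. We show by induction that $\mu\le C\lambda^{-i}V$ on $Z_i$. This is clear for $i=0$. For $i\ge1$, let $X=Z_i\cup\dots\cup Z_j$. The mass $\mu(X)$ is at most the probability that the killed chain reaches $X$. The piece of trajectory that first reaches $X$ starts at time zero or at a visit to $Z\setminus X$. Hence

$$\mu(X)\le C\sum_{s\in X}\Big[W(y,s)+\lambda^{-1}\sum_{x\in Z\setminus X}\mu(x)W(x,s)\Big]\le C\lambda^{-i}\max_XV.$$

The maximum is the value of $V$ on $Z_i$, which completes the induction. For $s\notin Z$, the same decomposition gives

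$$\mu(s)\le C\Big[\lambda W(y,s)+\sum_{x\in Z}\mu(x)W(x,s)\Big]\le C\lambda^{-j}V(s).\qquad∎$$

**Lemma 8 (certification).** *There is a constant $C_1$ with the following property. Suppose $0<\lambda\le1/2$ and*

$$\bar N(s,\pi(s))\ge C_1L\lambda^{-j\kappa-1/\beta}v(s)\qquad\text{for all }s.\tag{7}$$

*Then some deterministic policy agrees with $\pi$ on $\{v\ge\lambda\}$ and has certified gain at least $g-2U\lambda$.*

*Proof.* Let $u$ be the solution of the contraction equation $u=2U\eta+(1-\lambda)\mathcal Mu$. Wherever $u\le U$,

$$2U\eta+\mathcal Mu\le u/(1-\lambda)\le u+2U\lambda.$$

The rows attaining $\mathcal Mu$ form a feasible kernel, under which $u(y)=2U\lambda^{-1}\sum_s\mu(s)\eta(s)$. Suppose $v(y)\ge\lambda$. Since $\mu\le1$ and $\kappa\beta\le1$, Lemma 7 gives

$$\mu(s)\le\mu(s)^{\kappa\beta}\le C\lambda^{-j\kappa\beta}v(s)^\beta.$$

Together with (7), this yields $\mu(s)\eta(s)\le CC_1^{-\beta}\lambda$. Thus $u(y)\le1$ when $C_1$ is large, and Lemma 6 applies. ∎

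### B.4 Proof of Theorem 1

**Part (i).** Use an eigenpair of the true kernel. Put $b=n_0^{1/(S+3)}$. One of the intervals $(b^i,b^{i+1}]$ with $1\le i\le S+1$ contains no value $n(s)$. Let $Y$ be the set of states whose value lies above that interval. By (6), $K_0\subseteq Y$ for large $T$.

For $s\in Y$, (5) gives $P(Y^c\mid s,a)\le C/b$ and $\eta(s,a)\le C\phi(T^{-c})$. Lemma 6 therefore applies with $R=K_0$, $u=(U+1)\mathbf 1_{Y^c}$ and $\lambda=C\phi(T^{-c})$. The committed policy loses at most $\lambda$ per round. The exploration cost is absorbed because $\phi(x)\ge x$.

**Part (ii), $\iota=1$.** Use an eigenpair of the true kernel, the set $Z_0=K_0$, and the components $K_1,\dots,K_d$. Lemma 1 permits this choice. By (5) and (6), $\bar N(s,\pi(s))\ge cn_0v(s)$. Since $d\kappa+1/\beta=m-1$, condition (7) holds with $\lambda=CT^{-1/m}$. The regret on $\mathcal E$ is at most $n_0+2U\lambda T$.

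**Part (ii), $\iota=0$.** Fix an episode with optimistic policy $\pi$. Let $w(s)$ be the largest probability under $P_\pi$ of a path from $R_\pi$ to $s$. Using the counts at the start of the episode, define

$$M=\min\Big\{T,\ \min_{s:w(s)>0}\frac{\bar N(s,\pi(s))}{w(s)}\Big\},\qquad\lambda=\Big(\frac{C_2L}M\Big)^{1/m},$$

where $C_2$ is a large constant. For large $T$, we have $M\lambda\le n_0$.

*We first show that on $\mathcal E$, an unforced round with $w(S_t)\ge\lambda$ has regret at most $2U\lambda$.* This is trivial if $\lambda>1/2$. Otherwise there are two cases.

Suppose $w\le\lambda$ on $K_1\cup\dots\cup K_d$. Take $Z_0=R_\pi$ and all $d$ components. If a best path for $v(s)$ avoids these components, then $v(s)=w(s)$ and $\bar N(s,\pi(s))\ge Mv(s)$. Otherwise, let $x$ be its first state in them. The part of the path up to $x$ has weight at most $w(x)$, and

$$n(x)\ge\min\{n_0,Mw(x)\}=Mw(x).$$

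Applying (5) along the rest of the path gives $\bar N(s,\pi(s))\ge cMv(s)$. Since $M=C_2L\lambda^{-d\kappa-1/\beta}$, condition (7) holds with $j=d$.

Suppose instead that $w(x)>\lambda$ for some $x\in K_i$. Take $Z_0=R_\pi\cup K_i$ and the other $d-1$ components. Then $n\ge cM\lambda$ on $Z_0$, so (5) gives $\bar N(s,\pi(s))\ge cM\lambda v(s)$. Since $\kappa>1$, condition (7) holds with $j=d-1$.

In both cases $v\ge w$, and optimism gives $g\ge g_P^*$. Lemma 8 supplies an eligible announcement whose certified gain is at least $g_P^*-2U\lambda$. This proves the claim.

*We next count the unforced rounds with $w(S_t)<\lambda$.* Start a new stretch of the trajectory at each visit to $R_\pi$, at each episode start, and after each forced round. The unforced part of a stretch is an initial piece of the chain $P_\pi$, run until its next visit to $R_\pi$. By Lemma 1, this chain hits $R_\pi$ in bounded mean time.

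By Lemma 5, a stretch starting in $R_\pi$ contains at most $C\lambda$ of the rounds in question, in expectation. Any other stretch contains at most $C$. There are at most $Sn_0$ forced rounds and $C\log T$ episodes. Writing $\lambda_t$ and $M_t$ for the values in force at time $t$, we obtain

$$\mathbb E\,\mathrm{Reg}(T)\le Cn_0+C\log T+C\,\mathbb E\sum_{t<T}\lambda_t.$$

*Finally, we bound the sum.* Every round plays $\pi(S_t)$ with probability at least $1/A$. From any state, a path of fewer than $S$ edges of $P_0$ under $\pi$ reaches any chosen state of $R_\pi$. Each full block therefore visits $(s,\pi(s))$ with conditional probability at least $cw(s)$. Within an episode, $\bar N$ grows by at most a constant factor. Consequently,

$$\mathbb E\sum_{t<T}\frac1{M_t}\le C+C\,\mathbb E\sum_{t<T}\frac1{\bar N_t(S_t,A_t)}\le C\log T.$$

Jensen's inequality gives $\mathbb E\sum_t\lambda_t\le CT^{1-1/m}(L\log T)^{1/m}$. Since $m\ge2$, this proves the theorem. ∎

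## C Information-theoretic lower bounds

### C.1 Common ingredients

Put $\zeta=\rho/8$ and $\zeta'=\zeta q_\star/2$. Each construction has an initial state $o$. The *leaky* version of a row $q$ is $(1-\zeta)q+\zeta\mathbf e_o$. If $o\notin B$ and $q(B^c)\le q_\star$, the *$B$-leaky* version is

$$(1-\zeta)q+(\zeta-\zeta')\,q(\cdot\mid B)+\zeta'\mathbf e_o.$$

Both versions give $o$ mass at least $\zeta'$. The second gives $B^c$ mass at most $q_\star-\zeta'$.

Each construction designates certain *base* actions, including twins $a_1,a_2$ at a state $z$. It has a null kernel $\bar P$ in which the twins agree. The alternative $P_i$ differs from $\bar P$ only in the row $(z,a_{3-i})$. A policy *errs for $i$* if $\pi(a_i\mid z)\le1/2$. Every policy errs for at least one $i$.

Given a policy, a feasible kernel $Q$ and a starting state, let $\mu$ be the Cesàro limit of the state–action law. It is stationary, and the robust gain is at most $\mu^\top r$. Let $\nu$ be its mass on non-base pairs. We use two facts.

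**(F1)** The flow into any set equals the flow out of it.

**(F2)** Suppose that from every state of $B$, base actions reach $x$ within a bounded number of steps with probability at least $c$. Then $\mu(B)\le C(\mu(x)+\nu)$.

For (F2), start the chain in stationarity. With probability at least $c\mu(B)$, it visits $x$ or uses a non-base pair within that number of steps. A union bound gives the claim.

### C.2 Proof of Theorem 2(i)

Take a $\delta$-closed set $I$ and a disjoint closable set $J$. Shrink $J$ to a recurrent class of a deterministic policy, and choose $o,z\in J$. The base actions are the actions of this policy on $J$, together with a twin at $z$. They have reward one and keep their rows. All other pairs have reward zero. Make the rows at states of $I$ $I$-leaky, and make all remaining non-base rows leaky. This defines $\bar P$.

In $P_i$, the twin $a_{3-i}$ is diverted to a state of $I$ with probability $T^{-2}$. The other twin keeps $J$ closed, so $g_{P_i}^*=1$ on $J$.

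Let $\pi$ err for $i$. Let $Q$ close $I$ under all actions and agree with $P_i$ elsewhere. By (F1), $\mu(z,a_{3-i})=0$, and hence $\mu(z)\le2\nu$. By (F2), $\mu(J)\le C\nu$. Also $\mu(J^c)\le\nu$. Thus $\nu\ge c$, and $\pi$ loses at least $c$ when announced at a state of $J$.

Under $\bar P$, each step lands in $J$ with probability at least $\zeta'$. For some $i$, the expected number of rounds with $S_t\in J$ in which $\pi_t$ errs for $i$ is therefore at least $\zeta'T/2$. The interaction laws under $\bar P$ and $P_i$ are within $1/T$ in total variation. Hence the regret under $P_i$ is at least $cT$. ∎

### C.3 Proof of Theorem 2(ii) and (iii)

The upper bounds are Theorem 1. For the lower bounds, first let $f=f_k$. Let $\epsilon>0$ be small, and put $\xi=\epsilon^\kappa$ and $\ell=\iota+d$.

**Step 1: a chain of traps.** Order $K_1,\dots,K_d$ so that no component can reach a later one. Choose disjoint sets $B_0,\dots,B_\ell$ as follows.

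- $B_0\subseteq K_0$ is a recurrent class of a deterministic policy.
- If $\iota=1$, then $B_1\subseteq K_0$ is a minimal trap. The definition of $\iota$ allows $B_0$ and $B_1$ to be chosen disjoint.
- For $1\le j\le d$, $B_{\iota+j}\subseteq K_j$ is a minimal trap.

On these sets, the base actions are the witnessing actions. At every other state, choose one base action arbitrarily. Fix $o\in B_0$ and $z\in B_\ell$, and add a twin at $z$ as a base action.

Leave the base rows on $B_0$ unchanged. Make those on $B_j$ $B_j$-leaky for $j\ge1$, and make all other rows leaky. Next, for each $j<\ell$, divert every base row on $B_j$ with probability $\xi$ to a fixed state of $B_{j+1}$. These *rare edges* are the only base transitions from any $B_j$ to a later set.

Let $q$ be the resulting base row at $z$. Nondegeneracy gives $q_z=0$. Write $q^x=(1-x)q+x\mathbf e_z$. In $\bar P$, both twins have row $q^{x_0}$. In $P_i$, the twin $a_{3-i}$ has row $q^{x_1}$. We will choose $x_0<x_1\le2\zeta$, so all three kernels lie in $\mathcal N$.

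**Step 2: two feasible rows.** Suppose a row $q'$ has $q'(B^c)\le q_\star-\zeta'$. Then

$$\Phi(q'(\cdot\mid B),q')=q'(B)^{1-k}\le\Gamma-c.$$

This slack has two consequences.

(a) Let $q'_x=0$, let $t$ be small, and put $y=c_1t^{1/\kappa}$ for a small constant $c_1$. Then $(1-y)q'(\cdot\mid B)+y\mathbf e_x$ is feasible for $(1-t)q'+t\mathbf e_x$. Indeed, its value of $\Phi$ is at most $c_1^k+((1-t)q'(B))^{1-k}\le\Gamma$.

(b) There is a constant $C_3\ge2$ with the following property. For each $p\in\mathcal U^{q'}$, some $p'\in\mathcal U^{q'}$ is supported on $B$ and satisfies $p'_x\ge p_x-C_3p(B^c)$ for $x\in B$. To see this, put $y=p(B^c)$. If $C_3y\ge1$, take $p'=q'(\cdot\mid B)$. Otherwise take

$$p'=(1-C_3y)\,p(\cdot\mid B)+C_3y\,q'(\cdot\mid B).$$

Since $\Phi(p(\cdot\mid B),q')\le(1-y)^{-k}\Gamma\le\Gamma+Cy$, convexity makes $p'$ feasible when $C_3$ is large.

**Step 3: rewards and alternatives.** Let $\alpha\le\zeta'/16$ be a small constant, fixed in Step 4. Put $b=\alpha/C_3$ and

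$$h=-\alpha\mathbf 1_{B_\ell}-b\mathbf 1_{\{z\}}.$$

By (b), in all three models each base row on $B_\ell$ has a minimizer of $h$ supported on $B_\ell$. Set

$$r(s,a)=\tfrac12+h(s)-\sigma(\bar P_{s,a},h)$$

on base pairs, and $r=0$ elsewhere. Then $r\in[0,1]$. The base policy with an unaltered twin shows that the robust optimal gain is at least $1/2$ in all three models.

We choose $x_0,x_1$ so that

$$\sigma(q^{x_0},h)-\sigma(q^{x_1},h)\ge\epsilon,\qquad \mathrm{KL}(q^{x_0}\|q^{x_1})\le C\epsilon^{1/\beta}.\tag{8}$$

If $k<2$, take $x_0=0$ and $x_1=(\epsilon/(bc_1))^\kappa$. Then $\sigma(q^0,h)\ge-\alpha$, while (a) gives $\sigma(q^{x_1},h)\le-\alpha-\epsilon$. The KL divergence is $-\log(1-x_1)\le2x_1$.

If $k\ge2$, fix $x_0\in(0,\zeta]$ with $\phi(x_0)<1$. The convex function $x\mapsto\sigma(q^x,h)-h(z)$ is at least $b(1-\phi(x_0))$ at $x_0$ and vanishes at $1$. Thus $x_1=x_0+\epsilon/(b(1-\phi(x_0)))$ satisfies (8).

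For any feasible $Q$, stationarity gives

$$\tfrac12-\mu^\top r=\sum_{s,a}\mu(s,a)\big[\tfrac12+h(s)-r(s,a)-Q_{s,a}^\top h\big].\tag{9}$$

The bracket is at least $1/4$ on non-base pairs. On base pairs it equals $\sigma(\bar P_{s,a},h)-Q_{s,a}^\top h$.

**Step 4: a policy that errs for $i$ loses $c\epsilon$ under $P_i$, from every state.** Define a kernel $Q$ feasible for $P_i$. On non-base pairs use the nominal rows. On base pairs proceed as follows.

- On $B_j$ with $j<\ell$, use the row from (a). It enters $B_{j+1}$ with probability $c_1\epsilon$ and otherwise stays in $B_j$. Its bracket in (9) is at least $-2\alpha\phi(\xi)\ge-2\alpha\Gamma^{1/k}\epsilon$.
- On $B_\ell$, use minimizers of $h$ supported on $B_\ell$.
- At all other states, use minimizers of $h$.

In the last two cases, choose the nominal row whenever $h$ is constant on its support. By (8) and (9), the loss is at least

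$$\nu/4+\epsilon\,\mu(z,a_{3-i})-2\alpha\Gamma^{1/k}\epsilon.\tag{10}$$

Base rows of $Q$ never leave $F_j=B_j\cup\dots\cup B_\ell$. By (F1), the flow into $F_j$ is at most $\nu$. For $j\ge1$, this gives $\epsilon\mu(B_{j-1})\le C\nu$.

Each base row outside $F_0$ enters $F_0$ with probability at least $c$. Indeed, if its nominal row misses $B_\ell$, it is unchanged and reaches $o$. Otherwise, since $b\le\alpha$, a minimizer gives $B_\ell$ at least half of its nominal mass. Hence $\mu(F_0^c)\le C\nu$.

From $B_\ell$, base actions reach $z$ in bounded time with probability at least $c$. For $\ell\ge1$, this follows from Lemma 4, because $B_\ell\setminus\{z\}$ contains no trap. For $\ell=0$, follow a shortest nominal path to $z$. Only its last row is altered, and the mass of that row on $z$ does not decrease. Thus (F2) gives $\mu(B_\ell)\le C(\mu(z)+\nu)$.

Adding these bounds yields $\epsilon\le C(\nu+\epsilon\mu(z))$, with $C$ independent of $\alpha$. Since the policy errs for $i$, we also have $\mu(z)\le2\mu(z,a_{3-i})+2\nu$. The first two terms of (10) therefore sum to at least $c\epsilon$, with $c$ independent of $\alpha$. Fix $\alpha$ so small that (10) is at least $c\epsilon/2$.

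**Step 5: visits to $z$ are rare.** Suppose the expected regret under $\bar P$ is at most $\epsilon T$. Let $\mathsf T(B)$ be the expected number of rounds spent in $B$ under $\bar P$. We claim that

$$\mathsf T(B_\ell)\le CT\epsilon^{\iota+\kappa d}.\tag{11}$$

For $0\le j<d$, let $X_j$ be the set of states reachable in $P_0$ from $K_0\cup\dots\cup K_j$. It contains $o$ and misses $K_{j+1},\dots,K_d$. Under $\bar P$, only the rare edges from $B_{\iota+j}$ leave it. Each round outside it returns to $o$ with probability at least $\zeta'$. Hence

$$\mathsf T(B_{\iota+j+1})\le(\xi/\zeta')\,\mathsf T(B_{\iota+j}).$$

This proves (11) if $\iota=0$. If $\iota=1$, it remains to show that $\mathsf T(B_1)\le C\epsilon T$.

Apply (9) to an announced policy with $Q=\bar P$. The base brackets are at least $-C\epsilon$ on $B_0$ and at least $-2\alpha$ elsewhere. By (F1), $\zeta'\mu(B_0^c)\le\nu+\xi$. Since $\alpha\le\zeta'/16$, the policy loses at least $\nu/8-C\epsilon$.

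Fix $s\in B_0$, and let $\omega$ be the probability that the policy chooses a non-base action there. By (F2), $\mu(s)+\nu\ge c$. Since $\nu\ge\omega\mu(s)$, it follows that $\omega\le C\nu$. Thus $\omega$ is at most a constant times the sum of $\epsilon$ and the loss.

Summing over rounds shows that the expected number of non-base actions taken in $B_0$ is at most $C\epsilon T$. Rare edges add at most $\xi T$ departures from $B_0$. Each absence from $B_0$ has mean length at most $1/\zeta'$. This proves (11).

**Step 6: testing.** By (8), (11) and the chain rule, the KL divergence from the interaction law under $\bar P$ to that under $P_i$ is at most $CT\epsilon^m$. Take $\epsilon=cT^{-1/m}$ with $c$ small. Pinsker's inequality then bounds both total variation distances by $1/4$.

Under $\bar P$, the learner errs for some $i$ in at least $T/2$ rounds on average. Under that $P_i$, it errs for $i$ in at least $T/4$ rounds on average. Step 4 gives regret at least $c\epsilon T$. If the supposition of Step 5 fails, the regret under $\bar P$ already exceeds $\epsilon T$. This proves part (iii).

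**General generators.** For part (ii), use only the set $B_0$, so that $\ell=0$, and put $b=\alpha/2$. All feasible base rows on $B_0$ stay in $B_0$, so Step 2 is unnecessary. Moreover, $\sigma(q^x,h)=-\alpha-b\phi(x)$. Take $x_0=0$, $x_1=1/(16T)$ and $\epsilon=b\phi(x_1)$. Step 4 is unchanged, and the KL divergence of the interaction laws is at most $1/8$. Step 6 gives regret at least $c\epsilon T$. By concavity, $\epsilon\ge b\phi(1/T)/16$. ∎

## D Divergences that create transitions

*Proof of Theorem 3.* Here $0<\phi(0)<1$.

**Stability.** Lemma 2 holds with the bound $C\Delta\,\mathrm{sp}(u)$. In its proof, take $E=2S\Delta$ and keep $\tilde p_j=p_j$ whenever $p_j>q_j$. Both vectors still have mass at least $1-E$. By convexity of $x\mapsto xf(p_j/x)$, each such coordinate with $q_j>0$ increases the divergence by at most

$$(1-w_j)\big[p_jf'(\infty)-q_jf(p_j/q_j)\big]\le2(1-w_j)\sqrt{q_j}\le4\Delta.$$

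The first inequality holds because the bracket equals $q_j/2$, $2\sqrt{p_jq_j}-q_j$, or $q_j(1+\log(p_j/q_j))$ for the three generators. For large $C_0$, the slack in (3) absorbs this increase.

Lemma 3 now holds for every $P_0$, because no action keeps all of its feasible rows inside a proper subset.

**Upper bounds.** If $P_0$ is communicating, run Algorithm 1 with $n_0=\lceil LT^{2/3}\rceil$. By (4)–(6), a greedy policy for the true kernel has certified gain at least $g_P^*-CT^{-1/3}$.

If $\mathcal S$ is the only closable set, run Algorithm 2 with $n_0=0$. Every deterministic policy is irreducible under $P_0$, so $w\equiv1$ in Appendix B.4. By (4), the optimistic policy itself has certified gain at least $g_P^*-C\sqrt{L/M}$. The bound on $\mathbb E\sum_t1/M_t$ then gives regret $O(\sqrt T\log T)$.

**Lower bounds.** Choose a deterministic base policy, a recurrent class $J$ of it, and $o\in J$. In the first case of the theorem, choose $z$ arbitrarily. In the second, take $J\ne\mathcal S$ and $z\notin J$. In the third, take $J$ inside a proper set that is closed under all actions, and take $z$ outside that set.

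Make all rows outside $J$ leaky, and put $h=-b\mathbf 1_{\{z\}}$ with $b=1/8$. Define the twins, the rewards and $x_0,x_1$ as in Step 3 for $k\ge2$.

In each model, let $Q$ raise the mass on $z$ to its largest feasible value and keep the other entries proportional to the nominal row. These rows minimize $h$, and $\mu(z)\ge\phi(0)$. By (9), a policy that errs for $i$ loses at least $c\epsilon$ under $P_i$. Each visit to $z$ contributes at most $C\epsilon^2$ to the KL divergence.

In the first case, $z$ is visited at most $T$ times. Step 6 applies with $\epsilon=cT^{-1/2}$.

In the second case, base actions under $Q$ lead from any state through $z$ and $o$ to any state of $J$, with probability at least $c$. Under $\bar P$, (9) bounds the loss below by $\nu/4$. As in Step 5, regret at most $\epsilon T$ implies $\mathsf T(J^c)\le C\epsilon T$. Step 6 applies with $\epsilon=cT^{-1/3}$.

In the third case, $z$ is never visited. Step 6 applies with a small constant $\epsilon$. ∎
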